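# Rare Classes and the Exact Worst-Case Clustering Rate of the Joint MLE in Large-Sample Latent Class Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a latent class model with $N$ subjects, $J$ binary items and $L$ classes, whose item parameter vectors are at squared distance at least $J\beta$. Zeng, Gu and Xu (2023) bounded the clustering error of the joint maximum likelihood estimator (joint MLE) by $1/(\sqrt J\beta)$, up to logarithms, with no restriction on class sizes. We determine how far this bound can be improved when subjects outnumber item parameters. Suppose that the item parameters lie in $[J^{-\gamma},1-J^{-\gamma}]$, that $C\log J\log L\le J\beta\le J/16$, and that $N\ge CLJ\log^2J$, where $C$ depends only on $\gamma$. Then the worst-case expected error of the joint MLE lies between two absolute multiples of $1/(J\beta)$. This rate has no logarithmic factor, does not grow with $L$, and does not fall as $N$ increases. For two classes the worst-case error is asymptotic to $(\log 2)/(2J\beta)$ when $J\beta\to\infty$, $\beta\to0$ and $N/(J\log J)\to\infty$. The obstruction is that the joint MLE gives up rare classes in order to split a common one. We show that adding class proportions to the likelihood removes it.

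## 1 Introduction

Latent class models (LCMs) explain the dependence among item responses through a division of the subjects into unobserved groups. When each subject answers many items, one can treat the memberships as parameters and maximize the likelihood over memberships and item parameters together. Zeng, Gu and Xu (2023), referred to below as ZGX, proved that this joint MLE clusters consistently. For a fixed number of classes with constant separation per item, their error bound is $J^{-1/2}$ up to logarithms.

The first question we study is whether this polynomial rate reflects the estimator or the proof. Lyu and Gu (2025) obtained an exponentially small error, with the minimax exponent, for spectral clustering followed by a likelihood step. They remarked that the optimality of the ZGX rate was unclear. Their theory requires every class to contain a constant multiple of $N/L$ subjects. The ZGX theorem has no such condition, so it also covers the rare classes that often motivate a latent class analysis.

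The second question is how the error depends on $L$. Dividing one homogeneous class into $L$ clusters can raise the joint log-likelihood by about $N\log L$. An argument that compares the joint MLE with the true parameters has to pay for this spurious gain. It is not clear whether the clustering error pays for it too.

We answer both questions when $N$ exceeds $LJ$ by logarithmic factors and the squared separation is at least logarithmic. The exponent of $J$ can be improved from $1/2$ to $1$ and no further, and the dependence on $L$ disappears. The upper bound is the harder half. It compares the joint MLE with a competitor that keeps all but $O(N)$ of the spurious gain while releasing most of the clusters spent on it. The competitor comes from a pointwise covering lemma for product distributions.

The tendency of hard assignment to favor clusters of similar size is well known. Symons (1981) introduced class proportions into the clustering criterion, and Kearns, Mansour and Ng (1997) traced the tendency to an entropy term in the objective. Li and Cao (2026) give deterministic examples in which $k$-means splits a heavy cluster instead of separating a small one. The guarantee of Lu and Zhou (2016) for Lloyd's algorithm assumes that the smallest class proportion times the squared separation is large. Our contribution is a matching pair of bounds for the joint MLE without such an assumption, uniformly in $L$. To our knowledge, ZGX's is the best previous bound for this estimator in this generality.

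Section 2 sets up the model. Section 3 gives the results on the joint MLE, and Section 4 treats the likelihood with class proportions. Section 5 discusses what remains open. Proofs are in the appendices.

## 2 Latent Class Models with Binary Responses

### 2.1 The model and the joint MLE

Let $L\ge2$. Subject $i\in[N]$ belongs to a fixed unknown class $z_i^0\in[L]$. The responses $R_{i,j}$ are independent Bernoulli variables with means $\theta^0_{j,z_i^0}$. Write $\mathbf R_i$ for the response vector of subject $i$, $n_a$ for the size of class $a$, and $P_a$ for the product law on $\{0,1\}^J$ with mean $\boldsymbol\theta^0_{\cdot,a}$.

A candidate $\boldsymbol\theta\in[0,1]^{J\times L}$ likewise defines product laws $Q_1,\dots,Q_L$, which we call *centers*. The joint log-likelihood is
$$\ell(\mathbf z,\boldsymbol\theta)=\sum_{i=1}^N\log Q_{z_i}(\mathbf R_i).$$
The joint MLE $(\hat{\mathbf z},\hat{\boldsymbol\theta})$ is any global maximizer. We put $\ell^0=\ell(\mathbf z^0,\boldsymbol\theta^0)$.

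### 2.2 Error measure and assumptions

As in ZGX, a subject counts as an error if its true class is not the majority class of its cluster. Equivalently,
$$N_e(\mathbf z)=\min_{g:[L]\to[L]}\#\{i:g(z_i)\ne z_i^0\}.$$

**Assumption 1.** All $\theta^0_{j,a}$ lie in $[\kappa,1-\kappa]$, where $0<\kappa\le1/4$.

**Assumption 2.** $\|\boldsymbol\theta^0_{\cdot,a}-\boldsymbol\theta^0_{\cdot,b}\|^2\ge J\beta>0$ for all $a\ne b$.

With $\kappa=J^{-\gamma}$ these are the two assumptions of ZGX. We write
$$\Delta^2=J\beta,\qquad \Lambda=2+\log(1/\kappa),\qquad H=L+(J+1)L\log(1+N/L).$$
The quantity $H$ is the cost of estimating the item parameters. The worst-case error is
$$\mathcal E=\sup\ \mathbb E\,N_e(\hat{\mathbf z})/N,$$
where the supremum runs over all $(\mathbf z^0,\boldsymbol\theta^0)$ satisfying Assumptions 1 and 2. Finally, $M=(NJ)^{-1}\sum_{i,j}\mathbb P(R_{i,j}=1)$ is the average positive response rate.

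## 3 Clustering Error of the Joint MLE

### 3.1 Upper bound

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $J\beta\ge64\Lambda\log L$. Then*
$$\mathbb E\,\frac{N_e(\hat{\mathbf z})}{N}\le\frac{1}{J\beta}\Big(1600+\frac{128\Lambda H}{N}\Big).$$
*For every $t>0$, the same bound with $H+t$ in place of $H$ holds for $N_e(\hat{\mathbf z})/N$ with probability at least $1-e^{-t}$.*

Theorem 3 of ZGX gives the error $o_P(b)$ with
$$b=\frac{(\log J)^{1+\eta}\sqrt{M\log L}}{\sqrt J\,\beta},$$
for any $\eta>0$. It assumes that $MJ/\log L$, $N/L$ and $\sqrt{M/J}\,(N/L)^{1-\xi}$ all diverge, for some $\xi>0$.

Theorem 1 implies that result whenever $b$ is bounded. Indeed, boundedness and the first scaling condition give $J\beta/(\log J\log L)\to\infty$, so Theorem 1 applies. The first condition also gives $1/(J\beta)=o(b)$. The other two give $(L/N)\log(N/L)=o(\sqrt{M/J})$, so the term containing $H$ is $o(b)$ as well.

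### 3.2 A matching lower bound

**Theorem 2.** *Suppose that $\max\{1,\log L\}\le J\beta\le J/16$ and $N\ge10H$. For every integer $J_0\in[16J\beta,J]$ there is a model with $L$ nonempty classes that satisfies Assumptions 1 and 2, has $M\le J_0/J+\kappa$, and for which*
$$\mathbb P\Big(\frac{N_e(\hat{\mathbf z})}{N}\ge\frac1{1600\,J\beta}\Big)\ge1-2e^{-N/10}.$$

The example has one common class and $L-1$ rare ones. For $J_0=J$, all its item parameters lie in $[1/4,3/4]$. Taking $J_0$ small shows that the bound persists when $M=O(\beta+\kappa)$. Thus the factor $\sqrt M$ in the ZGX bound has no counterpart in the true rate.

**Corollary 1.** *If $64\Lambda\log L\le J\beta\le J/16$ and $N\ge10\Lambda H$, then*
$$\frac1{2000\,J\beta}\le\mathcal E\le\frac{2000}{J\beta}.$$

The sample size condition holds once $N\ge C\Lambda LJ\log(\Lambda J)$ for an absolute constant $C$. Choosing $\kappa=J^{-\gamma}$ gives the statement in the abstract. For fixed $\kappa$ and $\beta\le1/16$, it suffices that $J\beta\ge C_\kappa\log L$ and $N\ge C_\kappa LJ\log J$.

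### 3.3 The sharp constant for two classes

Let $h$ be the binary entropy and $D$ the Kullback–Leibler divergence, both in natural units.

**Theorem 3.** *Let $L=2$, and consider a sequence of problems with $H/N\to0$.*

*(a) Suppose that Assumption 1 holds with a fixed $\kappa$, that $n_2/N\to0$, and that*
$$\limsup\ \frac{n_2}{N}D(P_2\|P_1)<\liminf\ \max_jh(\theta^0_{j,1}).$$
*Then, with probability tending to one, class 2 is a strict majority in neither cluster, so that $N_e(\hat{\mathbf z})=n_2$.*

*(b) If $J\beta\to\infty$ and $\beta\to0$, then for any sequence $\kappa\le1/4$,*
$$\mathcal E=(1+o(1))\frac{\log2}{2J\beta}.$$

When $J\to\infty$, the condition $H/N\to0$ is equivalent to $N/(J\log J)\to\infty$.

Part (a) shows that the lower bound does not depend on a special construction. Since $D(P_2\|P_1)\le J\log(1/\kappa)$, in its setting a class of prevalence below $c_\kappa/J$ is lost for *every* choice of item parameters in $[\kappa,1-\kappa]$. Corollary 2 of ZGX, on the consistency of the item parameters, assumes that all prevalences are bounded below by a constant. That assumption therefore cannot be relaxed to $c_\kappa/J$.

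## 4 Including the Class Proportions

ZGX fit the fixed-effect model with the classification EM algorithm of Celeux and Govaert (1992). That algorithm also updates a vector $\mathbf p$ of class proportions. It is coordinate ascent on
$$\ell(\mathbf z,\boldsymbol\theta)+\sum_{i=1}^N\log p_{z_i}.$$
Let $\tilde{\mathbf z}$ be the assignment in any global maximizer of this objective over $(\mathbf z,\boldsymbol\theta,\mathbf p)$.

**Theorem 4.** *Under Assumptions 1 and 2, for all class sizes,*
$$\mathbb E\,\frac{N_e(\tilde{\mathbf z})}{N}\le\frac{16}{J\beta}\Big(Le^{-J\beta/16}+\frac HN\Big).$$

The two objectives therefore have different worst-case rates. Fix $L$, $\kappa$ and $\beta\le1/16$, and let $J\to\infty$ with $N/(J\log J)\to\infty$. The worst-case error is then of exact order $1/J$ for $\hat{\mathbf z}$, and it is $o(1/J)$ for $\tilde{\mathbf z}$. If $N$ grows exponentially in $J$, the error of $\tilde{\mathbf z}$ is exponentially small.

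## 5 Discussion

In the regime of Corollary 1, the ZGX bound improves to $1/(J\beta)$ and stops there. An exponential guarantee for the joint MLE needs further assumptions, such as a lower bound on the class sizes. Theorem 4 shows that this limit belongs to the estimator and not to the clustering problem.

Several questions remain. For $N<10\Lambda H$, Theorem 1 still holds, but we have not determined whether its second term is sharp. We do not know whether the factor $\Lambda$ in the separation condition is needed, and we have found the exact constant only for $L=2$. All our results concern global maximizers. They make no claim about the output of an iterative algorithm.

## References

Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K. and Pandit, V. (2004). Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, 33.

Celeux, G. and Govaert, G. (1992). A classification EM algorithm for clustering and two stochastic versions. *Computational Statistics & Data Analysis*, 14.

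Choi, D. S., Wolfe, P. J. and Airoldi, E. M. (2012). Stochastic blockmodels with a growing number of classes. *Biometrika*, 99.

Kearns, M., Mansour, Y. and Ng, A. Y. (1997). An information-theoretic analysis of hard and soft assignment methods for clustering. *Uncertainty in Artificial Intelligence*. arXiv:1302.1552.

Li, R. and Cao, J. (2026). The condition-number principle for prototype clustering. arXiv:2604.07744.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.

Symons, M. J. (1981). Clustering criteria and multivariate normal mixtures. *Biometrics*, 37.

Tunstall, B. P. (1967). *Synthesis of noiseless compression codes*. PhD thesis, Georgia Institute of Technology.

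Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23.

Zeng, Z., Gu, Y. and Xu, G. (2023). A tensor-EM method for large-scale latent class analysis with binary responses. *Psychometrika*, 88. arXiv:2103.16036.

## Appendix 1: Auxiliary Lemmas

For a random variable $Y$ and $u>0$, put $\psi_u(Y)=u^{-1}\log\mathbb Ee^{uY}$. This is nondecreasing in $u$. By the Cauchy–Schwarz inequality,
$$\psi_{u/2}(Y+Y')\le\psi_u(Y)+\psi_u(Y').\tag{1}$$

For product laws $P,Q$ with marginals $P_j,Q_j$, define the metric $d$ by
$$d^2(P,Q)=\sum_{j=1}^J\sum_{x\in\{0,1\}}\Big(\sqrt{P_j(x)}-\sqrt{Q_j(x)}\Big)^2.$$
Let $Q\diamond Q'$ be the product law whose mean is the average of the means of $Q$ and $Q'$. Let $\bar Q$ be obtained by clipping each parameter of $Q$ to $[\kappa,1-\kappa]$. Throughout, $s=1/(2\Lambda)$.

The counting in the first lemma follows Choi, Wolfe and Airoldi (2012) and ZGX. Controlling likelihood ratios through Hellinger affinities is classical; see Wong and Shen (1995).

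**Lemma 1.** *Let $\mathcal G$ be the set of all lists of cluster sizes and cluster means that can arise from data, with the mean of an empty cluster set to zero. Then $|\mathcal G|\le e^H$. For any fixed nonempty set $\mathcal Z$ of assignments and any $t>0$,*
$$\mathbb P\Big(\max_{\mathbf z\in\mathcal Z}\sup_{\boldsymbol\theta}\ell(\mathbf z,\boldsymbol\theta)\ge\ell^0+\log|\mathcal Z|+H+t\Big)\le e^{-t}.$$

*Proof.* There are at most $\binom{N+L}{L}\le\{e(1+N/L)\}^L$ lists of sizes $(m_c)$. Each allows at most $\prod_c(m_c+1)^J\le(1+N/L)^{JL}$ lists of means. The supremum over $\boldsymbol\theta$ is attained at the cluster means. For fixed $(\mathbf z,\boldsymbol\theta)$ we have $\mathbb Ee^{\ell(\mathbf z,\boldsymbol\theta)-\ell^0}=1$. Markov's inequality and a union bound finish the proof. ∎

From now on we take the fitted centers to be the cluster means, so that they come from $\mathcal G$.

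**Lemma 2.** *Let $P,Q,Q'$ be product laws, let $P$ and $Q$ have means $\mathbf p$ and $\mathbf q$, and suppose $\mathbf p\in[\kappa,1-\kappa]^J$. Expectations are under $P$.*

*(a) $\|\mathbf p-\mathbf q\|^2\le d^2(P,Q)\le D(P\|Q)$, and $\mathbb E\sqrt{Q/P}\le e^{-d^2(P,Q)/2}$.*

*(b) For $0<u<1$, $\mathbb E(Q/P)^u\le\mathbb E(\bar Q/P)^u$ and $\mathbb E(Q/P)^u\le e^{-2u(1-u)\|\mathbf p-\mathbf q\|^2}$.*

*(c) If $Q=\bar Q$ and $D=D(P\|Q)$, then*
$$\psi_s\Big(\log\frac QP\Big)\le-\frac D2,\qquad\psi_s\Big(\log\frac PQ\Big)\le\frac{3D}2,\qquad\operatorname{Var}\Big(\log\frac QP\Big)\le\Lambda D.$$

*(d) If $Q=\bar Q$, then $D(P\|Q\diamond Q')\le2D(P\|Q)+d^2(Q,Q')$.*

*Proof.* By independence, it suffices to treat one item.

(a) We have
$$d^2=(p-q)^2\{(\sqrt p+\sqrt q)^{-2}+(\sqrt{1-p}+\sqrt{1-q})^{-2}\}\ge(p-q)^2,$$
because $(\sqrt p+\sqrt q)^2+(\sqrt{1-p}+\sqrt{1-q})^2\le4$. Also $\mathbb E\sqrt{Q/P}=1-d^2/2$, and Jensen's inequality gives $D\ge-2\log(1-d^2/2)\ge d^2$.

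(b) The function $q\mapsto p^{1-u}q^u+(1-p)^{1-u}(1-q)^u$ is concave with maximum at $p$, and clipping moves $q$ toward $p$. This gives the first claim. The logarithm of this function equals $-\min_W\{(1-u)D(W\|P)+uD(W\|Q)\}$, over Bernoulli laws $W$. By Pinsker's inequality it is at most
$$-2\min_w\{(1-u)(w-p)^2+u(w-q)^2\}=-2u(1-u)(p-q)^2.$$

(c) Let $y=\log(Q/P)$ and $f(y)=e^y-1-y$. Then $|y|\le\Lambda-2$ and $D=-\mathbb Ey=\mathbb Ef(y)$. The elementary inequality $y^2\le(2+|y|)f(y)$ gives $\mathbb Ey^2\le\Lambda D$. Since $f(v)\le v^2$ for $|v|\le1$,
$$\mathbb Ee^{\pm sy}\le1\mp sD+s^2\Lambda D\le\exp(\mp sD+sD/2).$$

(d) Put $S=Q\diamond Q'$. The Donsker–Varadhan inequality gives
$$\mathbb E\log(Q/S)\le D(P\|Q)+\log\mathbb E_Q(Q/S).$$
Moreover,
$$\mathbb E_Q(Q/S)-1=\sum_x\frac{(Q(x)-Q'(x))^2}{2(Q(x)+Q'(x))}\le d^2(Q,Q').$$
Now use $D(P\|S)=D(P\|Q)+\mathbb E\log(Q/S)$. ∎

Part (a) and Assumption 2 give $d(P_a,P_b)\ge\Delta$ for $a\ne b$.

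The next lemma says that $\min\{1,kP\}$ describes, up to a constant factor, how well $k$ centers can fit one class. Its tree construction is modeled on the codes of Tunstall (1967), with an extra step that pools items of small probability.

**Lemma 3 (covering).** *Let $P$ be a product law with parameters in $(0,1)$, and let $k\ge1$ be an integer.*

*(a) Any laws $Q_1,\dots,Q_k$ satisfy $\mathbb E_P[\max_cQ_c/\min\{1,kP\}]\le2$.*

*(b) There are at most $k$ product laws $Q_c$ such that*
$$\max_cQ_c(x)\ge\tfrac1{20}\min\{1,kP(x)\}\qquad\text{for every }x\in\{0,1\}^J.$$

*Proof.* For (a), the ratio is at most $1+\sum_cQ_c/(kP)$, which has mean 2.

For (b), if $k\le20$ take the single law $P$. Otherwise put $\tau=10/k$. After flipping and reordering items, we may assume that the parameters of $P$ satisfy $1/2\ge\theta_1\ge\dots\ge\theta_J$. We partition $\{0,1\}^J$ into cells by exploring prefixes, starting from the empty one. At a prefix $v$ of length $j$ and probability $p$, apply the first rule whose condition holds.

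1. If $j=J$ or $p<\tau$, make the extensions of $v$ a cell. Its law is $P(\cdot\mid v)$.
2. If $p\theta_{j+1}\ge\tau/4$, continue at both $v0$ and $v1$.
3. Otherwise, take the longest block $B=\{j+1,\dots,j'\}$ for which $\sigma=\sum_{l\in B}\theta_l$ satisfies $p\sigma\le\tau/2$. Make a cell of the extensions of $v$ that have a one in $B$, and continue at $v$ followed by zeros on $B$. The law of this cell is deterministically $v$ on the first $j$ items. It has parameters $q_l=p\theta_l/\tau$ on $B$, and $\theta_l$ after $B$.

We first count the cells. In rule 3 the block is nonempty and $\sigma\le1/2$, so the continuing prefix has probability at least $\tau/2$. In rule 2 both new prefixes have probability at least $\tau/4$. Hence every cell from rule 1 has probability at least $\tau/4$.

If $j'<J$ in rule 3, the maximality of $B$ and the ordering of the items give $p\sigma>\tau/4$. That cell has probability at least $p(1-e^{-\sigma})\ge\tau/8$. The cells considered so far therefore number at most $8/\tau$. Each cell from rule 3 with $j'=J$ is followed by its own cell from rule 1, of probability at least $\tau/2$, so there are at most $2/\tau$ of these. The total is at most $10/\tau=k$.

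Now let $x$ lie in a cell with law $Q$. Under rule 1, either $Q(x)=1$ or $Q(x)\ge P(x)/\tau$. Under rule 3, each one of $x$ in $B$ contributes the factor $p/\tau\ge1$ to $Q(x)/P(x)$, and there is at least one such factor. The zeros in $B$ together contribute at least $1-\sum_{l\in B}q_l\ge1/2$. Therefore
$$\frac{Q(x)}{P(x)}\ge\frac1p\cdot\frac p\tau\cdot\frac12=\frac k{20}.\qquad∎$$

## Appendix 2: Proof of Theorem 1

**Outline of the proof.** We fix a list of centers $Q_1,\dots,Q_L$ from $\mathcal G$. All objects in Steps 1–4 are determined by this list and the true parameters, so they are not random.

- Step 1 attaches centers to classes.
- Step 2 bounds from above how well the list fits each class.
- Step 3 builds a competing list. It splits each class less finely and lets a few cheap pairs of classes share a center. This exchange is in the spirit of local search analyses such as Arya et al. (2004).
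- Step 4 bounds from below how well the competitor fits.
- Step 5 takes a union bound over $\mathcal G$.

**Step 1.** Let $V_a=\{c:d(P_a,\bar Q_c)<\Delta/2\}$. These sets are disjoint. Call class $a$ *represented* if $V_a\ne\emptyset$, and *lost* otherwise.

For a represented class $a$, let $\rho_1\le\rho_2\le\cdots$ be the values of $d^2(P_a,\bar Q_c)$ for $c\in V_a$. Let $k_a$ be the largest $k\ge2$ with $\rho_k\le8\log k$, or $k_a=1$ if there is no such $k$. The $k_a$ nearest centers form the *core* of $a$. Put $t_a=\rho_1$ if $k_a=1$, and $t_a=0$ otherwise. Then $t_a<\Delta^2/4$, and
$$d^2(P_a,\bar Q_c)\le t_a+8\log k_a\qquad\text{for }c\text{ in the core of }a.\tag{2}$$

For a lost class $b$, put $k_b=1$. Let $c(b)$ minimize $D(P_b\|\bar Q_c)$ over $c$, and let $t_b$ be the minimum. By Lemma 2(a), $t_b\ge\Delta^2/4$.

For every class put $\varphi_a=\min\{1,k_aP_a\}$, so that $\varphi_a\ge P_a$. Let $T=\sum_an_at_a$.

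**Step 2.** Define
$$A_a(x)=\max_c\Big\{\log Q_c(x)+\frac{\Delta^2}{32}1(c\notin V_a)\Big\}-\log\varphi_a(x).$$
We claim that, under $P_a$,
$$\psi_s(A_a)\le3-t_a/4.\tag{3}$$

Suppose that $a$ is lost. Bound the maximum in $e^{sA_a}$ by a sum and apply Lemma 2(b,c). Using $\Delta^2\ge64\Lambda\log L$ and $t_a\ge\Delta^2/4$, we get
$$\psi_s(A_a)\le2\Lambda\log L+\frac{\Delta^2}{32}-\frac{t_a}2\le\frac{\Delta^2}{16}-\frac{t_a}2\le-\frac{t_a}4.$$

Suppose that $a$ is represented. We bound $\mathbb Ee^{A_a/2}$ by the sum of three contributions, using Lemma 2(a,b).

- The core contributes at most $e^{-t_a/2}$ if $k_a=1$. If $k_a\ge2$, then $t_a=0$ and it contributes at most $\sqrt2$, by Lemma 3(a) and Jensen's inequality.
- The remaining centers in $V_a$ have $\rho_k>8\log k$ and $\rho_k\ge t_a$. They contribute at most $\sum_{k>k_a}e^{-\rho_k/2}\le e^{-t_a/4}\sum_{k\ge2}k^{-2}\le e^{-t_a/4}$.
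- The centers outside $V_a$ contribute at most $Le^{\Delta^2/64-\Delta^2/8}\le e^{-\Delta^2/16}\le e^{-t_a/4}$.

Thus $\mathbb Ee^{A_a/2}\le4e^{-t_a/4}$. Since $s\le1/2$, we obtain $\psi_s(A_a)\le2\log4-t_a/2$, which proves (3).

**Step 3.** Let $m=\sum_a(k_a-1)$. We divide the $L$ classes into groups of two kinds.

- Each represented class $a$ has a group. It consists of $a$ and all lost classes $b$ with $c(b)$ in the core of $a$.
- Each center $c$ outside all cores has a group, possibly empty. It consists of the lost classes with $c(b)=c$.

The cores are disjoint, so there are $L-m$ groups. A group of size $g$ contains $\lfloor g/2\rfloor\ge(g-1)/2$ disjoint pairs. We can therefore form at least $m/2$ disjoint pairs of classes, each within one group.

Give the pair $\{a,b\}$ the weight $n_at_a+n_bt_b$, and *select* the $\lfloor m/36\rfloor$ lightest pairs. The weights sum to at most $T$, so
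$$\sum_{a\text{ in a selected pair}}n_at_a\le T/18.\tag{4}$$

Assign a product law $S_a$ to each class as follows.

- If $a$ is in no selected pair, $S_a=P_a$.
- If $\{b,b'\}$ is selected and both classes are lost, $S_b=S_{b'}=\bar Q_{c(b)}\diamond\bar Q_{c(b')}$.
- If $\{a,b\}$ is selected and $a$ is represented, $S_a=S_b=P_a\diamond\bar Q_{c(b)}$.

The competitor $(Q_c^*)$ consists of these laws together with some extra ones. For each class with $e_a=\lfloor(k_a-1)/36\rfloor\ge1$, it includes the laws given by Lemma 3(b) for $P=P_a$ and $k=e_a$. Its size is at most
$$L-\lfloor m/36\rfloor+\sum_ae_a\le L.$$

**Step 4.** Define $B_a(x)=\log\varphi_a(x)-\log\max_cQ_c^*(x)$. We claim that, under $P_a$,
$$\psi_s(B_a)\le47+\tfrac92\,t_a\,1(a\text{ is in a selected pair}).\tag{5}$$

If $k_a\ge37$, then $e_a\ge k_a/72$. Lemma 3(b) gives $B_a\le\log1440$ pointwise, which proves (5) in this case.

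If $k_a\le36$, then $B_a\le\log k_a+\log(P_a/S_a)$. The parameters of $S_a$ lie in $[\kappa,1-\kappa]$, so Lemma 2(c) gives
$$\psi_s(B_a)\le\log k_a+\tfrac32D(P_a\|S_a).$$
The divergence is zero unless $a$ is in a selected pair. There are two remaining cases.

If $a$ is represented and paired with $b$, apply Lemma 2(d) with $Q=P_a$. By (2), $D(P_a\|S_a)\le t_a+8\log k_a$.

If $a$ is lost, then $S_a=\bar Q_{c(a)}\diamond Q'$, and we check that $d^2(\bar Q_{c(a)},Q')\le\Delta^2/4$.

- If the partner is a represented class $a'$, then $Q'=P_{a'}$ and $c(a)\in V_{a'}$, which gives the bound.
- If the partner is lost, the two centers either coincide or lie in the same core of size at least two. By (2) and the triangle inequality, their squared distance is at most $32\log L\le\Delta^2/4$.

Since $\Delta^2/4\le t_a$, Lemma 2(d) gives $D(P_a\|S_a)\le3t_a$.

In both cases (5) follows, because $13\log36<47$.

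**Step 5.** Combining (1), (3), (4) and (5),
$$\sum_an_a\psi_{s/2}(A_a+B_a)\le50N-\frac T4+\frac92\cdot\frac T{18}=50N.$$
By independence, for each fixed list in $\mathcal G$,
$$\mathbb E\exp\Big\{\frac s2\sum_i(A_{z_i^0}+B_{z_i^0})(\mathbf R_i)\Big\}\le e^{25sN}.\tag{6}$$

Now consider the list that the joint MLE actually chooses. Its competitor has at most $L$ centers, so optimality gives
$$\sum_i\log Q_{\hat z_i}(\mathbf R_i)\ge\sum_i\log\max_cQ^*_c(\mathbf R_i).$$
Consequently
$$\sum_i(A_{z_i^0}+B_{z_i^0})(\mathbf R_i)\ge\frac{\Delta^2}{32}\#\{i:\hat z_i\notin V_{z_i^0}\}\ge\frac{\Delta^2}{32}N_e(\hat{\mathbf z}).$$
The last inequality follows by taking any map $g$ that sends $V_a$ to $a$ for each $a$. Summing (6) over $\mathcal G$ yields
$$\mathbb E\exp\{s\Delta^2N_e(\hat{\mathbf z})/64\}\le e^{H+25sN}.$$
Since $s=1/(2\Lambda)$, Jensen's inequality gives the first claim and Markov's inequality gives the second. ∎

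## Appendix 3: Proofs of Theorem 2 and Corollary 1

**Step 1: the model.** Let $\delta=\Delta/\sqrt{J_0}$, so that $\delta\le1/4$. By Hoeffding's inequality, a Hamming ball of radius $J_0/4$ contains at most a fraction $e^{-J_0/8}\le1/L$ of $\{\pm1\}^{J_0}$. A greedy choice therefore gives sign vectors $w_2,\dots,w_L$ at pairwise Hamming distance at least $J_0/4$.

For $j\le J_0$, set $\theta^0_{j,1}=1/2$ and $\theta^0_{j,b}=1/2+\delta w_{b,j}$ for $b\ge2$. For $j>J_0$, set all parameters equal to $\kappa$. Both assumptions hold, and $M\le J_0/J+\kappa$.

Give each rare class $b\ge2$ exactly $n=\lfloor N/(100L\Delta^2)\rfloor$ subjects, and put the others in class 1. The condition $N\ge10H$ gives $N/L\ge10$, and hence $N\ge10JL\log11\ge100L\Delta^2$. Thus $n\ge1$, and the rare fraction $\alpha=(L-1)n/N$ satisfies
$$\frac1{400\Delta^2}\le\alpha\le\frac1{100\Delta^2}.$$

**Step 2: an assignment that ignores the rare classes.** Let $r=\lfloor\log_2L\rfloor$, which is at most $J_0$, and let $\ell^1=\sum_i\log P_1(\mathbf R_i)$. Cluster the subjects by their first $r$ responses. As centers use $P_1$ conditioned on those responses. This needs $2^r\le L$ clusters, and its log-likelihood is exactly
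$$\ell^1+rN\log2.\tag{7}$$

**Step 3: accurate assignments are few.** Let $\mathcal Z=\{\mathbf z:N_e(\mathbf z)<\alpha N/4\}$. Take $\mathbf z\in\mathcal Z$ and a map $g$ attaining $N_e(\mathbf z)$. A rare class outside the image of $g$ causes $n$ errors, so fewer than $(L-1)/4$ rare classes are outside it. It follows that
$$|g^{-1}(1)|<1+(L-1)/4\le2^{r-1}+1/2,$$
and so $|g^{-1}(1)|\le2^{r-1}$.

To specify $\mathbf z$, it is enough to give:

- the set $g^{-1}(1)$, in at most $2^L$ ways;
- the members of class 1 with labels outside that set, in at most $(e/\alpha)^{\alpha N}$ ways;
- the labels of these subjects and of the rare subjects, in at most $L^{2\alpha N}$ ways;
- the remaining labels, in at most $2^{(r-1)N}$ ways.

We have $L\le N/10$, $\alpha\le0.01$ and $\alpha\log L\le0.01$. Therefore
$$\log|\mathcal Z|\le(r-1)N\log2+0.2N.$$

**Step 4: comparison.** By independence,
$$\mathbb Ee^{\ell^0-\ell^1}=(1+4\delta^2)^{J_0\alpha N}\le e^{0.04N}.$$
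Hence $\ell^0\le\ell^1+0.14N$ with probability at least $1-e^{-N/10}$. Apply Lemma 1 with $t=N/10$, and recall that $H\le N/10$. With probability at least $1-2e^{-N/10}$, every assignment in $\mathcal Z$ has log-likelihood at most
$$\ell^1+(r-1)N\log2+0.54N.$$
This is less than (7). On this event $\hat{\mathbf z}\notin\mathcal Z$, so $N_e(\hat{\mathbf z})/N\ge\alpha/4\ge1/(1600\Delta^2)$. This proves Theorem 2.

The conditions of Corollary 1 imply those of Theorems 1 and 2. They also give $N\ge100$, so that $1-2e^{-N/10}\ge0.8$, and $128\Lambda H/N\le12.8$. Both bounds of the corollary follow. ∎

## Appendix 4: Proof of Theorem 3

**Part (a).** Let $\mathcal Z$ be the set of assignments in which class 2 is a strict majority of some cluster. Such a cluster has fewer than $2n_2=o(N)$ members, so $\log|\mathcal Z|=o(N)$. By Lemma 1, the largest log-likelihood over $\mathcal Z$ is at most $\ell^0+o_P(N)$.

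Let $\ell^1=\sum_i\log P_1(\mathbf R_i)$. The difference $\ell^0-\ell^1$ has mean $n_2D(P_2\|P_1)=O(N)$. Its variance is $O(N)$ by Lemma 2(c). Therefore
$$\ell^0=\ell^1+n_2D(P_2\|P_1)+o_P(N).$$

Now let $j$ maximize $h(\theta^0_{j,1})$. Cluster the subjects by their response to item $j$, with $P_1$ conditioned on that response as the center. The log-likelihood is
$$\ell^1-\sum_i\log P_{1,j}(R_{i,j})=\ell^1+Nh(\theta^0_{j,1})+o_P(N),$$
because the summands are bounded and independent, and only $o(N)$ of them come from class 2. By hypothesis this exceeds the maximum over $\mathcal Z$ with probability tending to one. Outside $\mathcal Z$ we have $N_e=n_2$.

**Part (b), lower bound.** Fix $u\in(0,1/4)$. Take $\theta^0_{j,1}=1/2$ and $\theta^0_{j,2}=1/2+\sqrt\beta$ for all $j$, and let
$$n_2=\lfloor(1-u)N\log2/(2\Delta^2)\rfloor.$$
Here $n_2\to\infty$ because $\Delta^2\le J\le H=o(N)$. Since $\beta\to0$, we have $D(P_2\|P_1)=(2+o(1))\Delta^2$. Part (a), with $\kappa=1/4$, gives
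$$\liminf\Delta^2\mathcal E\ge(1-u)(\log2)/2.$$

**Part (b), upper bound.** Label the classes so that $n_2\le n_1$. Fix $u\in(0,1/4)$ and put
$$n^*=\frac{(\log2+u)N}{2(1-2u)\Delta^2}.$$
Since $N_e\le n_2$ always, we may assume $n_2>n^*$. The estimates below hold once $\Delta$ is large enough in terms of $u$. Call a list $(Q_1,Q_2)$ from $\mathcal G$ *crowded* if $d^2(P_1,Q_c)\le12$ for both $c$.

*Crowded lists.* Put $Y_a=\max_c\log(Q_c/P_a)$. Under $P_1$ we have $\psi_u(Y_1)\le\psi_1(Y_1)\le\log2$. By Lemma 2(a), the means of both centers are at Euclidean distance at least $\Delta-\sqrt{12}$ from $\boldsymbol\theta^0_{\cdot,2}$. Lemma 2(b) then gives, under $P_2$,
$$\psi_u(Y_2)\le\frac{\log2}u-2(1-u)(\Delta-\sqrt{12})^2\le-2(1-2u)\Delta^2.$$
The list chosen by the joint MLE satisfies $\sum_iY_{z_i^0}(\mathbf R_i)\ge0$. By Markov's inequality and a union bound, it is crowded with probability at most
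$$\exp\{H+u(N\log2-2(1-2u)\Delta^2n_2)\}\le e^{H-u^2N}.$$

*Other lists.* Let $V_a=\{c:d(P_a,Q_c)<\Delta/2\}$ and
$$W_a=\max_c\sqrt{Q_c/P_a}\ \exp\{\Delta^2\,1(c\notin V_a)/16\}.$$
By Lemma 2(a), a center outside $V_a$ contributes at most $e^{-\Delta^2/16}$ to $\mathbb EW_a$. A center inside contributes at most $e^{-d^2(P_a,Q_c)/2}$.

If $|V_2|\le1$, then both $\mathbb EW_1$ and $\mathbb EW_2$ are at most $1+e^{-6}$, since the list is not crowded. If $|V_2|=2$, then $V_1$ is empty, so $\mathbb EW_1\le1/2$ and $\mathbb EW_2\le2$. As $n_2\le n_1$, in either case
$$\mathbb E\prod_iW_{z_i^0}(\mathbf R_i)\le\exp(e^{-6}N).$$

For the list chosen by the joint MLE, this product is at least $e^{\Delta^2N_e(\hat{\mathbf z})/16}$. Note that $n^*>N/(4\Delta^2)$. The probability that the chosen list is not crowded and $N_e(\hat{\mathbf z})>n^*$ is therefore at most
$$\exp(H+e^{-6}N-N/64)\le e^{H-N/100}.$$

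Both exceptional probabilities are $o(1/N)$, and hence $o(1/\Delta^2)$, uniformly over the parameters. Thus $\mathcal E\le n^*/N+o(1/\Delta^2)$. Letting $u\to0$ in the two bounds completes the proof. ∎

## Appendix 5: Proof of Theorem 4

At the maximizer, the proportions are the relative cluster sizes and the centers are the cluster means, so both come from $\mathcal G$. Fix such a pair $(\mathbf p,(Q_c))$. Put
$$\pi_a=n_a/N,\qquad V_a=\{c:d(P_a,Q_c)<\Delta/2\},\qquad \bar p_a=\sum_{c\in V_a}p_c.$$
The sets $V_a$ are disjoint, so $\sum_a\bar p_a\le1$. For each nonempty class define
$$W_a=\max_c\Big(\frac{p_cQ_c}{\pi_aP_a}\Big)^{1/2}\exp\{\Delta^2\,1(c\notin V_a)/16\}.$$

By Jensen's inequality, the centers in $V_a$ contribute at most $\sqrt{\bar p_a/\pi_a}$ to $\mathbb EW_a$. By Lemma 2(a) and $\sum_c\sqrt{p_c}\le\sqrt L$, the others contribute at most $\sqrt{L/\pi_a}\,e^{-\Delta^2/16}$. The Cauchy–Schwarz inequality now gives
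$$\sum_a\pi_a\mathbb EW_a\le\sum_a\sqrt{\pi_a\bar p_a}+e^{-\Delta^2/16}\sum_a\sqrt{L\pi_a}\le1+Le^{-\Delta^2/16}.$$
By independence and the arithmetic–geometric mean inequality,
$$\mathbb E\prod_iW_{z_i^0}(\mathbf R_i)\le\exp\big(NLe^{-\Delta^2/16}\big).$$

The objective at the maximizer is at least its value at $(\mathbf z^0,\boldsymbol\theta^0,\boldsymbol\pi)$. For the pair that is actually chosen, the product is therefore at least $e^{\Delta^2N_e(\tilde{\mathbf z})/16}$. Summing over $\mathcal G$,
$$\mathbb E\exp\{\Delta^2N_e(\tilde{\mathbf z})/16\}\le\exp\big(H+NLe^{-\Delta^2/16}\big).$$
Jensen's inequality gives the stated bound. ∎
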